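# Non-collapsed bad minima in the landscape of contrastive learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pokle, Tian, Li and Risteski (2022) separated contrastive from non-contrastive learning in a sparse coding model. There the non-contrastive loss has bad global minima that are not collapsed, while only the ground truth minimizes the contrastive loss. We ask how far the second statement extends to *local* minima, and find that the answer depends on the inverse temperature $\tau$. For $\tau\le 3$, every non-collapsed local minimum is the ground truth, in every dimension. For $\tau>8$, the contrastive loss has superexponentially many strict, non-collapsed local minima that recover no feature. We also give matching bounds for two natural remedies, overparametrization and warm start.

## 1 Introduction

A common way to diagnose a self-supervised encoder is to check that its embeddings have not collapsed to a point or to a proper subspace. Pokle et al. (2022) showed that this test can mislead for non-contrastive learning (non-CL). With one-hot latents and a one-layer ReLU encoder, every nonnegative weight matrix with unit columns minimizes the non-contrastive loss. For contrastive learning (CL), the only minimizers are the permutation matrices.

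This is a comparison of global minima, whereas training is a local search. It is therefore natural to ask whether the guarantee for CL can be strengthened: *if a local minimum of the contrastive loss is not collapsed, must it be the ground truth?*

We show that the answer is yes at high temperature and no at low temperature, with thresholds that do not depend on the dimension. The counterexamples need no change to the data, the architecture or the constraint set. They are incidence matrices of finite geometries, such as the projective plane of order three.

Both regimes contain temperatures used in practice. For example, Chen et al. (2020) use $0.5$ and $0.1$, which correspond to $\tau=2$ and $\tau=10$.

## 2 Overview of Results

Let $d$ be the number of features and $m$ the number of neurons. A neuron is *mixed* if it responds to more than one feature.

### 2.1 Landscape analysis

**Theorem (informal, non-collapsed local minima).** *In the setting of Theorem 1 of Pokle et al. (2022), where $m=d$:*

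- *If $\tau>8$, there are at least $(d!)^{\tau-5-o(1)}$ strict, non-collapsed local minima in which every neuron is an equal mixture of at least $\tau-5$ features. There are only $d!$ global minima.*
- *If $\tau\le3$, every non-collapsed local minimum is a permutation matrix.*
- *For every $\tau$, each non-collapsed local minimum has a neuron that effectively mixes at most $\tau+1$ features.*

Thus our examples are the worst possible, up to an additive constant. If the width is unrestricted, the largest number of mixed neurons at a local minimum is $(\tau/8+O(1))\,d$. The formal statements are in Section 5.1, and the proofs are in Appendix A.

### 2.2 Warm start and training dynamics

No bad local minimum has every column at an angle below $45^\circ$ from the corresponding column of the ground truth. This angle cannot be increased uniformly in $\tau$. We also show that the incidence-matrix minima attract gradient descent from open sets of initializations (Section 5.2).

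## 3 Related Work

**Global minima.** The closest work is Pokle et al. (2022), whose model we use. Wang et al. (2024) prove identifiability of global minimizers of a spectral contrastive loss with nonnegative features. Wen and Li (2021) prove that contrastive training learns sparse features in a related model with wide networks. These works do not classify local minima.

**Local minima.** Tian (2023) relates ReLU nonlinearities to the presence of many local optima in contrastive training. Calder and Lee (2025) study stable configurations of sphere-valued embeddings in which different inputs collapse onto common cluster centers. Yan et al. (2025) study the complexity of finding local optima of contrastive objectives. Outside CL, Zhang (2025) shows that nonnegative low-rank recovery can have spurious local minima, and Lecomte et al. (2024) show that mixed neurons can arise even when width is ample. Our bad minima are strict and of full rank, and they come with converse bounds.

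**Techniques.** Splitting a Hessian into a stiffness term and a stress term is the method of prestress stability (Connelly and Whiteley, 1996). Rigidity theory has been applied to spherical codes (Cohn et al., 2011) and to nonnegative factorizations (Krone and Kubjas, 2021). We also use matrix scaling, Birkhoff's theorem and results on random regular graphs, each stated where it is needed.

## 4 Problem Setup

**Notation.** Let $d\ge2$, and let $\mathcal U$ be the set of real $m\times d$ matrices with unit columns. Rows, indexed by $k,l$, are neurons. Columns, indexed by $i,j$, are features. All minima are taken over $\mathcal U$.

**Data and augmentation.** The input is uniform on $\{e_1,\dots,e_d\}$. Each augmented view keeps every coordinate independently with probability $\alpha\in(0,1]$.

**Network architecture.** The encoder is $a\mapsto\mathrm{ReLU}(Wa)$ with $W\in\mathcal U$. Write $U=(u_{kj})=\mathrm{ReLU}(W)$ and $G=U^\top U$. The columns of $U$ are the embeddings of the $d$ inputs. We call $W$ *non-collapsed* if $U$ has rank $d$.

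**Contrastive loss.** Pokle et al. use the loss
$$-\mathbb E\log\frac{e^{\tau S^+}}{e^{\tau S^+}+\sum_{\mathbb B}e^{\tau S^-}},\qquad \tau>0.$$
Here $S^+$ and $S^-$ are inner products of embeddings, the batch $\mathbb B$ consists of augmented inputs different from the anchor, and $|\mathbb B|\to\infty$. Subtracting $\log|\mathbb B|$ and taking this limit gives
$$L(W)=-\frac{\alpha^2\tau}{d}\sum_iG_{ii}+\frac\alpha d\sum_i\log\Big(1-\alpha+\frac{\alpha}{d-1}\sum_{j\ne i}e^{\tau G_{ij}}\Big).\tag{1}$$
The loss decreases in each $G_{ii}\le1$ and increases in each $G_{ij}\ge0$, $i\neq j$. For $m\ge d$, its global minima are therefore the nonnegative matrices with $W^\top W=I$. For $m=d$ these are the permutation matrices.

## 5 Results

**Evaluation metric.** Following Pokle et al., we measure the recovery of feature $j$ by its *max-cosine*, $\max_k u_{kj}/\|U_{k*}\|$, taken over nonzero rows. They compute it from $W$, which equals $U$ in all our examples. The *mixing number* of a nonzero row is
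$$\sigma_k=\|U_{k*}\|^2\big/\max_j u_{kj}^2,$$
and a zero row has $\sigma_k=0$. An equal mixture of $s$ features has $\sigma_k=s$, and a neuron is mixed exactly when $\sigma_k>1$. The largest cosine between a nonzero row $k$ and any feature is $\sigma_k^{-1/2}$.

As in Pokle et al., "bad" refers to this alignment between neurons and features. Any non-collapsed encoder can still be inverted on the $d$ inputs by a further linear layer.

### 5.1 Landscape analysis

An *$(r,s)$-incidence matrix* is a $0/1$ matrix with $r$ ones in each column and $s$ ones in each row, in which any two columns have a common one in at most one row.

**Theorem 1 (non-collapsed bad local minima).** *Let $r\ge2$ and $s\ge3$ be integers.*

*(a) Let $H$ be an $m\times d$ $(r,s)$-incidence matrix, and suppose that $\alpha r>1$ or $d-1>(s-1)e^{\tau/r}$. Then $H/\sqrt r$ is a strict local minimum of $L$ if $\tau>rs/(s-2)$. It is not a local minimum if $\tau<rs/(s-2)$.*

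*(b) Fix $\alpha$ and $\tau>s^2/(s-2)$, and let $m=d\to\infty$. Then $L$ has at least $(d!)^{s-o(1)}$ strict, non-collapsed local minima in which every feature has max-cosine $s^{-1/2}$.*

The threshold $s^2/(s-2)$ is smallest at $s=4$, where it equals $8$. It is at most $s+4$ for $s\ge4$, so for every $\tau>8$ we may take $s=\lceil\tau\rceil-5$.

For a concrete example, take $m=d=13$ and
$$W_{kj}=\tfrac12\,\mathbf 1\{j-k\in\{0,1,3,9\}\bmod 13\}.$$
Its singular values are $2$ and $\sqrt3/2$, and every feature has max-cosine $1/2$. It is a strict local minimum whenever $\tau>8$ and $\alpha>1/4$.

The idea of the proof is as follows. Switching on a new weight creates overlaps between embeddings at first order, so only the existing weights can move. Unbalancing those weights lowers the average overlap at second order, but also makes the overlaps unequal. For large $\tau$, the convexity of the exponential makes this a net loss.

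**Remark 1.** The matrices in part (b) are global minima of the non-contrastive loss, by Theorem 1(a) of Pokle et al. Their excess contrastive loss is
$$\alpha\log\Big(1+\frac{\alpha s(s-1)(e^{\tau/s}-1)}{d-1}\Big)=O(1/d).$$
So full rank, strict local optimality and vanishing excess loss together do not imply recovery of a single feature.

The next theorem shows that a lower bound on $\tau$ is necessary.

**Theorem 2 (high temperature).** *Let $\tau\le3$. For all $\alpha$ and all $m\ge d$, every non-collapsed local minimum of $L$ is a global minimum. For $m=d$ it is a permutation matrix.*

The proof scales a block of the matrix $(u_{kj}^4)$ to be doubly stochastic and writes it as the mean of a random permutation matrix. The fluctuation of that permutation gives a direction of negative curvature.

Next we bound how bad a local minimum can be, at any temperature and any width.

**Theorem 3 (mixing and overparametrization).**

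*(a) Every local minimum of $L$ has at most $(1+\tau/8)\,d$ mixed neurons. The number of neurons with $\sigma_k\ge s$ is at most*
$$\frac{\tau+1}{s}\,d\quad\text{for real }s>1,\qquad\text{and at most}\qquad\Big(1+\frac{\tau(s-2)}{s^2}\Big)d\quad\text{for real }s\ge4 .$$

*(b) Let $s\ge4$ and $1\le\ell<\tau(s-2)/s^2$ be integers. For all large $d$, there is a strict, non-collapsed local minimum of width $m=\ell d$ in which every neuron has $\sigma_k=s$. Its condition number is bounded independently of $d$.*

*(c) Let $s\ge4$ be an integer with $\tau>s^2/(s-2)$. For all large $d$ and every $m\ge d$, there is a non-collapsed local minimum in which $d-1$ features have max-cosine $s^{-1/2}$.*

For each integer $s\ge4$, parts (a) and (b) determine the largest number of neurons with $\sigma_k\ge s$. It is $\tau(s-2)d/s^2$, up to an error of at most $d$.

For $m=d$, part (a) shows that every non-collapsed local minimum has a feature with max-cosine at least $(\tau+1)^{-1/2}$. For $\tau>8$, Theorem 1 shows that no guarantee above $(\tau-5)^{-1/2}$ is possible. Part (c) shows that no amount of width removes the bad minima, because a single feature can occupy all the spare neurons.

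### 5.2 Warm start and training dynamics

**Theorem 4 (the warm-start angle is $45^\circ$).** *Let $m=d$.*

*(a) For every $\tau$, the only local minimum with $W_{jj}>1/\sqrt2$ for all $j$ is $W=I$.*

*(b) For every $c<1/\sqrt2$ there are $\tau>0$ and $a\in(c,1/\sqrt2)$ with the following property. For infinitely many $d$, $L$ has a strict, non-collapsed local minimum in which every diagonal entry and every max-cosine equals $a$.*

Finally, consider the iteration $W\leftarrow\mathrm{normalize}(W-\eta\nabla L(W))$, where each column is rescaled to unit length.

**Corollary 5 (gradient descent can be trapped).** *For each strict local minimum in Theorem 1(a) and every sufficiently small $\eta>0$, this iteration converges to that minimum from a nonempty open subset of $\mathcal U$.*

Both proofs are in Appendix B.

## 6 Conclusion

In the model of Pokle et al., avoiding collapse certifies a local minimum of the contrastive loss when $\tau\le3$. When $\tau>8$ it does not, and many bad global minima of the non-contrastive loss survive as strict local minima of the contrastive one. Our bounds on mixing are tight to leading order, and the warm-start angle is exact.

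Two questions remain open. We do not settle the range $3<\tau\le8$, although we conjecture that $8$ is the true threshold. We also do not estimate how often a random initialization reaches these minima, beyond showing that the probability is positive.

---

# Supplementary Material

## A LANDSCAPE ANALYSIS

### A.1 Optimality conditions

Up to a positive factor and an additive constant, $L(W)$ equals
$$F(U)=-\alpha\sum_iG_{ii}+\frac1\tau\sum_i\log Z_i,\qquad Z_i=\frac{(d-1)(1-\alpha)}\alpha+\sum_{j\ne i}e^{\tau G_{ij}}.$$
For $i\ne j$, put $P_{ij}=e^{\tau G_{ij}}/Z_i$ and $A_{ij}=P_{ij}+P_{ji}>0$. Since $Z_i\ge(d-1)/\alpha$,
$$\sum_{j\ne i}P_{ij}\le1,\qquad P_{ij}\le\frac{\alpha e^{\tau G_{ij}}}{d-1}.\tag{2}$$

Let $E$ be the support of $U$. Set $\omega^k_{ij}=A_{ij}u_{ki}u_{kj}$ and $\mu_{kj}=\sum_{i\ne j}\omega^k_{ij}$. For $x\in\mathbb R^E$, extended by zero outside $E$, let
$$g_{ij}(x)=\sum_ku_{ki}u_{kj}(x_{ki}+x_{kj}),$$
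and define three positive semidefinite quadratic forms:
$$K(x)=\sum_{i<j}A_{ij}\,g_{ij}(x)^2,\qquad B(x)=\sum_k\sum_{i<j}\omega^k_{ij}(x_{ki}-x_{kj})^2,\qquad C(x)=\sum_i\Big(\sum_{j\ne i}P_{ij}\,g_{ij}(x)\Big)^2.$$

Let $T=\{x\in\mathbb R^E:\sum_ku_{kj}^2x_{kj}=0\text{ for all }j\}$. For $x\in T$ and small $t$, multiply each positive entry of $W$ by $\sqrt{1+2tx_{kj}}$. This keeps $W$ in $\mathcal U$ and leaves every $G_{jj}$ unchanged. At $t=0$, for $i\neq j$,
$$\dot G_{ij}=g_{ij}(x),\qquad \ddot G_{ij}=-\sum_ku_{ki}u_{kj}(x_{ki}-x_{kj})^2.$$
Consequently
$$\dot F=\sum_{k,j}\mu_{kj}x_{kj},\qquad \ddot F=Q(x):=\tau K(x)-\tau C(x)-B(x).\tag{3}$$

**Lemma 1 (necessary conditions).** *Let $W$ be a local minimum.*

1. *There are $\lambda_j\ge0$ with $\mu_{kj}=\lambda_ju_{kj}^2$ for all $k,j$.*
2. *$B(x)\le\tau K(x)$ for all $x\in T$.*
3. *If no neuron is mixed and no column of $U$ is zero, then $W\ge0$ and $W^\top W=I$.*

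*Proof.* The first two claims follow from $\dot F=0$ and $\ddot F\ge0$ in (3). In the third, $G$ is diagonal. If column $j$ had a negative entry, we could shrink its negative part and enlarge its positive part. This would increase $G_{jj}$, change no other entry of $G$, and lower the loss. ∎

**Lemma 2 (reduction to the support).** *Let $W\in\mathcal U$ be nonnegative with no zero row, and suppose that*
$$\sum_{i\ne j}A_{ij}G_{ij}<2\alpha\quad\text{for all }j.\tag{4}$$
*If $W$ is a (strict) local minimum among the matrices in $\mathcal U$ with support $E$, then it is a (strict) local minimum over $\mathcal U$. In particular, it is a strict local minimum if $\dot F$ vanishes on $T$ and $Q$ is positive definite on $T$.*

*Proof.* We have $\partial F/\partial u_{kj}=-2\alpha u_{kj}+\sum_{i\ne j}A_{ij}u_{ki}$. At $W$ this is positive for $(k,j)\notin E$, because row $k$ is nonzero. By (4), $\sum_ku_{kj}\,\partial F/\partial u_{kj}<0$ for every $j$.

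Let $W'\in\mathcal U$ be close to $W$. Obtain $V$ from $W'$ by setting its entries outside $E$ to zero and normalizing the columns. Then
$$\mathrm{ReLU}(W')=V-V\,\mathrm{diag}(\varepsilon)+N,$$
where $\varepsilon\ge0$ and $N\ge0$ is supported outside $E$. Moreover, $\varepsilon=0$ only if $W'=V$. The two strict derivative inequalities persist near $W$. So the mean value theorem gives a constant $c>0$ with
$$F(\mathrm{ReLU}(W'))\ge F(V)+c\Big(\sum_j\varepsilon_j+\sum_{k,j}N_{kj}\Big).$$
This proves the first claim. The second follows from (3), since $x\mapsto(u_{kj}\sqrt{1+2x_{kj}})$, $x\in T$, parametrizes all nearby matrices in $\mathcal U$ with support $E$. ∎

### A.2 Proof for Theorem 1

**Part (a).** Call two columns *neighbors* if they share a row. Each column has $r(s-1)$ neighbors. We have $G_{ij}=1/r$ for neighbors and $G_{ij}=0$ for other pairs $i\ne j$. Hence all $Z_i$ are equal, and $P_{ij}$ has a common value $P$ on neighbors. By (2),
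$$P(s-1)\le\min\Big\{\frac1r,\ \frac{\alpha(s-1)e^{\tau/r}}{d-1}\Big\}<\alpha.$$
The left side of (4) is $2P(s-1)$, so (4) holds. Also, $\mu_{kj}$ and $u_{kj}$ are constant on $E$, so $\dot F$ vanishes on $T$.

Let $x\in T$, so that its column sums are zero, and let $\rho_k=\sum_jx_{kj}$ be its row sums. Neighbors share exactly one row, which gives
$$K(x)=\frac{2P}{r^2}\big((s-2)\|x\|^2+\|\rho\|^2\big),\qquad B(x)=\frac{2P}r\big(s\|x\|^2-\|\rho\|^2\big).$$
For each $i$,
$$\sum_{j\ne i}P_{ij}\,g_{ij}(x)=\frac Pr\sum_{k:H_{ki}=1}\big((s-2)x_{ki}+\rho_k\big)=\frac Pr\sum_{k:H_{ki}=1}\rho_k.$$
By Cauchy–Schwarz and $Prs\le s/(s-1)\le2$, we get $C(x)\le (P^2s/r)\|\rho\|^2\le(2P/r^2)\|\rho\|^2$. Therefore
$$Q(x)\ge\frac{2P}{r^2}\big(\tau(s-2)-rs\big)\|x\|^2,\tag{5}$$
with equality when $\rho=0$.

If $\tau(s-2)>rs$, Lemma 2 shows that $H/\sqrt r$ is a strict local minimum. For the converse, the bipartite graph of $H$ has minimum degree at least two, so it contains a cycle. Alternating signs along this cycle give a nonzero $x\in T$ with $\rho=0$. If $\tau(s-2)<rs$, then $Q(x)<0$.

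**Part (b).** By part (a), it suffices to count invertible $d\times d$ $(s,s)$-incidence matrices. In the bipartite configuration model, each row and each column carries $s$ points. Row points are matched to column points by one of the $(sd)!$ bijections, chosen uniformly, and $H_{kj}$ counts the matches between row $k$ and column $j$. For fixed $s\ge3$ we use two known facts.

- The probability of having no multiple edge and no $4$-cycle tends to a positive constant (O'Neil, 1969; McKay et al., 2004).
- The probability that $H$ is singular over $\mathbb R$ tends to zero (Huang, 2021, Theorem 1.3).

Each $0/1$ matrix in the model arises from exactly $(s!)^{2d}$ bijections. For large $d$, the count is therefore at least $c_s\,(sd)!/(s!)^{2d}=(d!)^{s-o(1)}$, with $c_s>0$. ∎

### A.3 Proof for Theorem 2

Let $W$ be a non-collapsed local minimum. By Lemma 1(3), it suffices to show that no neuron is mixed. Suppose otherwise.

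**Step 1: a square block.** For a set $R$ of rows, let $J(R)$ be the set of columns with a positive entry in $R$. Let $R_0\ne\emptyset$ be the set of mixed rows, and take $j\in J(R_0)$. By Lemma 1(1), $\lambda_j>0$. Hence $\mu_{kj}>0$ whenever $u_{kj}>0$, so every row in the support of column $j$ of $U$ is mixed. The columns in $J(R_0)$ are thus supported in $R_0$. They are linearly independent, so $|J(R_0)|\le|R_0|$.

Choose a minimal nonempty $R\subseteq R_0$ with $|J(R)|\le|R|$, and write $J=J(R)$. Then $|R|\ge2$, and every nonempty proper subset $R'$ of $R$ satisfies $|J(R')|\ge|R'|+1$. It follows that $|J|=|R|$ and that the block of $U$ on $R\times J$ is fully indecomposable.

**Step 2: a random direction.** Every fully indecomposable nonnegative square matrix can be made doubly stochastic by positive row and column scalings (Brualdi et al., 1966; Sinkhorn and Knopp, 1967). So there are $a_k,b_j>0$ for which
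$$q_{kj}=a_k^2u_{kj}^4/b_j^2\qquad(k\in R,\ j\in J)$$
is doubly stochastic. Put $\beta_{kj}=\sqrt{q_{kj}}$ and $v_{kj}=b_j/a_k$, so that $u_{kj}^2=v_{kj}\beta_{kj}$.

Every doubly stochastic matrix is the mean of a random permutation matrix (Birkhoff, 1946). Let $\Pi$ be a random permutation matrix with mean $q$. Define
$$x_{kj}=\frac{b_j(\Pi_{kj}-q_{kj})}{u_{kj}^2}=\frac{a_k(\Pi_{kj}-q_{kj})}{\beta_{kj}}\qquad\text{for }(k,j)\in E,\ k\in R,$$
and $x_{kj}=0$ elsewhere. Both $\Pi$ and $q$ are supported in $E$ and have unit column sums, so $x\in T$.

For distinct $i,j$ in the support of a row $k\in R$, we have $\Pi_{ki}\Pi_{kj}=0$. Hence
$$\mathbb E(x_{ki}\pm x_{kj})^2=a_k^2\big(2-(\beta_{ki}\pm\beta_{kj})^2\big).\tag{6}$$

**Step 3: negative curvature.** Fix $i\ne j$. Then $g_{ij}(x)=\sum_k(Y_k-\mathbb EY_k)$, where $k$ runs over the rows of $R$ shared by $i$ and $j$, and
$$Y_k=a_ku_{ki}u_{kj}\big(\Pi_{ki}/\beta_{ki}+\Pi_{kj}/\beta_{kj}\big).$$
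These variables are nonnegative, and at most two are nonzero at once. Lemma 3 (Appendix C) and (6) give
$$\mathbb E\,g_{ij}(x)^2\le2\sum_{k}a_k^2u_{ki}^2u_{kj}^2\big(2-(\beta_{ki}+\beta_{kj})^2\big).$$
In the sums below, $k\in R$ and $i,j\in J$. Using (6) again,
$$\mathbb E[3K(x)-B(x)]\le\sum_{k}\sum_{i<j}\omega^k_{ij}a_k^2\Big[6u_{ki}u_{kj}\big(2-(\beta_{ki}+\beta_{kj})^2\big)-2+(\beta_{ki}-\beta_{kj})^2\Big].$$
Since $\beta_{ki}^2+\beta_{kj}^2\le1$, Lemma 4 (Appendix C) applies to every term with $\omega^k_{ij}>0$, and at least one such term exists. Together with Lemma 1(1), this yields
$$\begin{aligned}
\mathbb E[3K(x)-B(x)]&<2\sum_{k,j}\mu_{kj}\,a_k^2\,(v_{kj}^2-v_{kj}\beta_{kj})\\
&=2\sum_{j}\lambda_j\sum_{k}u_{kj}^2\,(b_j^2-a_k^2u_{kj}^2)\\
&=2\sum_{j}\lambda_jb_j^2\Big(\sum_{k}u_{kj}^2-1\Big)\le0.
\end{aligned}$$
Some $x\in T$ therefore has $B(x)>3K(x)\ge\tau K(x)$, contradicting Lemma 1(2). ∎

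### A.4 Proof for Theorem 3

**Part (a).** Write $M_k=\|U_{k*}\|^2$, so that $\sum_kM_k\le d$.

We first prove the bound $(\tau+1)d/s$. Call a mixed row *weak* if $\tau\max_ju_{kj}^2<1$. Let $e_{kj}$ denote the coordinate vectors of $\mathbb R^E$. Each positive entry of a weak row satisfies $\tau K(e_{kj})<B(e_{kj})$.

Suppose two weak rows $k\ne l$ share a column $j$. Put $y=e_{kj}/u_{kj}^2$ and $z=e_{lj}/u_{lj}^2$, so that $y-z\in T$. Since $B$ is a sum over rows, $B(y-z)=B(y)+B(z)$. Since all the linear forms $g_{ii'}$ are nonnegative at $y$ and at $z$, we have $K(y-z)\le K(y)+K(z)$. This contradicts Lemma 1(2).

So weak rows have disjoint supports. A row with $\sigma_k\ge s$ has at least $s$ positive entries, so at most $d/s$ such rows are weak. Each of the others has $M_k\ge s/\tau$, so there are at most $\tau d/s$ of them.

We prove the other two bounds together. Let $R$ be the set of mixed rows and $\theta=1/8$. Alternatively, let $R=\{k:\sigma_k\ge s\}$ with $s\ge4$ and $\theta=(s-2)/s^2$.

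Fix $k\in R$ and put $\pi_j=u_{kj}^2/M_k$. Draw an index $\iota$ from $\pi$. On the support of row $k$, set
$$x_{kj}=\frac{\mathbf 1\{\iota=j\}-\pi_j}{\sqrt{\pi_j(1-\pi_j)}},$$
and set $x=0$ elsewhere. These entries have unit variance. For $i\ne j$ in the support, let $\gamma=\sqrt{\pi_i\pi_j}$. Since $(1-\pi_i)(1-\pi_j)\le(1-\gamma)^2$, the correlation of $x_{ki}$ and $x_{kj}$ is at most $-\gamma/(1-\gamma)$. Hence
$$u_{ki}u_{kj}\,\mathbb E(x_{ki}+x_{kj})^2\le M_k\,\gamma(1-2\gamma)\,\mathbb E(x_{ki}-x_{kj})^2.$$
In both cases $\gamma(1-2\gamma)\le\theta$; in the second this uses $\gamma\le1/s\le1/4$. Thus $\mathbb EK(x)\le\theta M_k\,\mathbb EB(x)$, and $\mathbb EB(x)>0$. Rescaling a suitable outcome gives a vector $x^k$, supported on row $k$, with $B(x^k)=1$ and $K(x^k)\le\theta M_k$.

The vectors $x^k$, $k\in R$, form a $B$-orthonormal basis of their span $X$. As $T$ has codimension at most $d$, we have $\dim(X\cap T)\ge|R|-d$. On this subspace $\tau K\ge B$, and on all of $X$ we have $K\ge0$. Taking the trace of $\tau K$ on $X$ with respect to the inner product $B$ gives
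$$|R|-d\le\tau\sum_{k\in R}K(x^k)\le\tau\theta d.$$

**Part (b).** Split $\{2^0,\dots,2^{\ell s-1}\}$ into sets $D_1,\dots,D_\ell$ of size $s$, and take a prime $n>2^{\ell s}$. Form a $0/1$ matrix with columns indexed by $\mathbb Z_n$, whose row $(h,k)\in\{1,\dots,\ell\}\times\mathbb Z_n$ has support $k+D_h$. The nonzero differences of these powers of two are distinct modulo $n$. So this is an $(\ell s,s)$-incidence matrix.

Its first $n$ rows form a circulant with eigenvalues $\sum_{e\in D_1}\zeta^e$, where $\zeta^n=1$. None of these vanishes, because for $\zeta\ne1$ the minimal polynomial of $\zeta$ is $1+z+\dots+z^{n-1}$. The matrix therefore has rank $n$.

Every large $d$ is a nonnegative integer combination of two fixed such primes. The corresponding block-diagonal matrix has size $\ell d\times d$, rank $d$ and bounded condition number. Now apply Theorem 1(a) with $r=\ell s$.

**Part (c).** Take the $(d-1)\times(d-1)$ matrix $H$ from part (b) with $\ell=1$. Let $W=\mathrm{diag}(H/\sqrt s,\,w)$, where $w$ is a positive unit vector in $\mathbb R^{m-d+1}$. Among nearby matrices in $\mathcal U$ with this support, the loss does not depend on the last column, and that column satisfies (4) trivially. The computation leading to (5) applies unchanged to the first block. Lemma 2 completes the proof. ∎

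## B WARM START AND TRAINING DYNAMICS

### B.1 Proof for Theorem 4

**Part (a).** For $i\ne j$, the term $\omega^j_{ij}$ of $\mu_{jj}$ is also a term of $\mu_{ji}$. So $\mu_{jj}\le\sum_{i\ne j}\mu_{ji}$. Summing over $j$ and using Lemma 1(1) gives
$$\sum_j\lambda_ju_{jj}^2\le\sum_i\lambda_i(1-u_{ii}^2).$$
Since every $u_{jj}^2>1/2$, all $\lambda_j$ vanish. No neuron is mixed, so $U$ is diagonal, and Lemma 1(3) gives $W=I$.

**Part (b).** *Construction.* Let $p$ be a large prime, and let $H$ be the incidence matrix of the projective plane of order $p$. It is a $(p+1,p+1)$-incidence matrix with $H^\top H=HH^\top=pI+\mathbf 1\mathbf 1^\top$. By Hall's theorem, we may order its columns so that the diagonal consists of ones. Then $N=H-I$ has row and column sums $p$, and $N^\top$ maps $\mathbf 1^\perp$ to itself with norm at most $\sqrt p+1$.

Fix $\delta\in(0,1/8)$ with $\sqrt{1/2-\delta}>c$. For $\epsilon\in[\delta,2\delta]$, define $a,b>0$ by
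$$a^2=\frac{1-\epsilon}2,\qquad pb^2=\frac{1+\epsilon}2.$$
Choose $\epsilon$ so that $aI+bN$ is invertible, which excludes only finitely many values. Define $\tau$ by
$$e^{\tau b(a-b)}=(p-1)ab/\epsilon.\tag{7}$$
For large $p$ we have $b<a$ and $\tau>0$, and $\tau ab\to\infty$ as $p\to\infty$.

Let $W$ be block diagonal with many copies of $aI+bN$. Its rows and columns have unit norm, so every max-cosine is $a$. By (2), with enough copies the sum of $P_{ij}$ over the columns $j\ne i$ in the block of $i$ is at most $\alpha/2$. All $Z_i$ are equal, so (4) holds. Cauchy–Schwarz also gives $C\le K/2$.

*First order.* Two columns in one block share exactly one row, so their inner product is $ab$ or $b^2$. Let $A_1$ and $A_2$ be the corresponding values of $A_{ij}$, so that $A_1/A_2=e^{\tau b(a-b)}$. The ratio $\mu_{kj}/u_{kj}^2$ equals $pA_1b/a$ on the diagonal, and $A_1a/b+(p-1)A_2$ on the rest of $E$. By (7) and $pb^2-a^2=\epsilon$, these have a common value $\lambda>0$. Hence $\dot F$ vanishes on $T$.

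*Second order.* We have $Q\ge\tau K/2-B$, and the right side splits over the blocks. Take $x\in T$ supported in one block. Put $y_k=x_{kk}$ and $z_{kj}=N_{kj}(x_{kj}+y_k)$. The condition $x\in T$ reads
$$(a^2I-b^2N^\top)\,y=-b^2z^\top\mathbf 1.$$
The matrix on the left acts as $-\epsilon$ on $\mathbf 1$. On $\mathbf 1^\perp$, its singular values are at least $a^2-b^2(\sqrt p+1)$, which exceeds $\epsilon$ for large $p$. With $\|z\|$ the Frobenius norm, we get $\epsilon\|y\|\le b^2\sqrt p\,\|z\|\le b\|z\|$. In particular, $z=0$ forces $x=0$. It also follows that
$$B(x)\le2\lambda\sum_{k,j}u_{kj}^2x_{kj}^2\le2\lambda\big(2\|y\|^2+2b^2\|z\|^2\big)\le\frac{8}{\epsilon^2}\,\lambda b^2\|z\|^2.$$
Keeping only the pairs with inner product $ab$,
$$K(x)\ge A_1a^2b^2\|z\|^2=\frac{a^3b\lambda}{p}\|z\|^2\ge a^3b\,\lambda b^2\|z\|^2.$$
Since $\tau a^3b\to\infty$ and $\epsilon\ge\delta$, the form $Q$ is positive definite on $T$ for large $p$. Fix such a $p$ and apply Lemma 2. ∎

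### B.2 Proof for Corollary 5

After rescaling $\eta$, we may use $F$ in place of $L$. Let $W^*=H/\sqrt r$. Let $O\subset\mathcal U$ be the open set of matrices that are positive on $E$ and negative outside $E$. On $O$, the loss agrees with the smooth function $\tilde F(W)=F(W\odot H)$, where $\odot$ is the entrywise product.

By Section A.2, $\nabla\tilde F(W^*)=-\kappa W^*$ with $\kappa=2\alpha-2P(s-1)>0$. So $W^*$ is a critical point of $\tilde F$ on $\mathcal U$. Its Riemannian Hessian $\mathcal H$ is the direct sum of $Q$ on the support and $\kappa I$ outside it, and is therefore positive definite.

The normalized gradient step for $\tilde F$ fixes $W^*$ and has derivative $I-\eta\mathcal H/(1+\eta\kappa)$ there. For small $\eta$, it contracts a small ball around $W^*$. It multiplies the entries outside $E$ by positive factors, so it preserves the intersection of this ball with $O$. That intersection is open and nonempty, and on it the iterations for $\tilde F$ and for the loss coincide. ∎

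## C TECHNICAL LEMMAS

**Lemma 3 (variance of a 2-sparse sum).** *Let $Y_1,\dots,Y_n$ be bounded nonnegative random variables, at most two of which are nonzero at any outcome. Then $\operatorname{Var}(\sum_kY_k)\le2\sum_k\operatorname{Var}(Y_k)$.*

*Proof.* Assume that $Y_1$ has the largest mean. Let $c=\max\{0,\ \mathbb EY_1-\sum_{k>1}\mathbb EY_k\}$. Put $Y_1'=Y_1-c$ and $Y_k'=Y_k$ for $k>1$.

We claim that $(\sum_kY'_k)^2\le2\sum_k(Y_k')^2$. If $Y_1\ne0$, at most two of the $Y'_k$ are nonzero, and the claim follows. If $Y_1=0$, the left side is at most $(\sum_{k>1}Y_k)^2+c^2\le2\sum_{k>1}Y_k^2+c^2$.

The means $\mathbb EY'_k$ are nonnegative, and none exceeds half their total. So $(\sum_k\mathbb EY'_k)^2\ge2\sum_k(\mathbb EY'_k)^2$. Subtract this from the expectation of the claimed inequality. The shift by $c$ changes no variance, so the lemma follows. ∎

**Lemma 4 (two-point inequality).** *If $v_1,v_2,\beta_1,\beta_2>0$ and $\beta_1^2+\beta_2^2\le1$, then*
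$$6\sqrt{v_1v_2\beta_1\beta_2}\,\big(2-(\beta_1+\beta_2)^2\big)-2+(\beta_1-\beta_2)^2<2\sum_{i=1}^2(v_i^2-v_i\beta_i).$$

*Proof.* Put $\xi=2\beta_1\beta_2$ and $\nu=\beta_1^2+\beta_2^2$, so that $0<\xi\le\nu\le1$. Let $w=3\sqrt{\beta_1\beta_2}\,(2-\nu-\xi)\ge0$. The first term on the left is $2w\sqrt{v_1v_2}\le w(v_1+v_2)$. Also, $(w+2\beta_i)v_i-2v_i^2\le(w+2\beta_i)^2/8$. So the left side minus the right side is at most
$$\frac{w^2}4+\frac{w(\beta_1+\beta_2)}2+\frac\nu2+(\nu-\xi)-2.$$
Since $2w(\beta_1+\beta_2)\le w^2+\nu+\xi$, this is at most
$$f(\nu)=\tfrac94\,\xi(2-\nu-\xi)^2+\tfrac74\nu-\tfrac34\xi-2.$$
The function $f$ is convex, so it suffices to check $\nu=1$ and $\nu=\xi$. First,
$$f(1)=-\tfrac14(3\xi-1)^2-\tfrac94\,\xi^2(1-\xi)<0.$$
Second, $f(\xi)=9\xi(1-\xi)^2+\xi-2$. For $\xi<2/3$ this is negative because $9\xi(1-\xi)^2\le4/3$. For $\xi\ge2/3$ it is negative because $9\xi(1-\xi)^2\le3\xi(1-\xi)\le3/4$. ∎
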